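# A Square-Root Law for Multi-Mode Nonlinear Matrix and Tensor Completion: Low-Degree Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-mode deep factorization (Fan, 2022) describes an order-$k$ tensor of side $n$ by a Tucker decomposition whose factors are nonlinear functions of low-dimensional latent variables. Its generalization bound charges each index for the latent dimension instead of the rank. We ask how much of this saving survives when computation is limited. We use Fan's generative model, with a Gaussian core, noise variance $\sigma^2$ bounded away from zero, and unit-length factor rows of effective rank $r$, where $\log^2 n\lesssim r\lesssim n/\log^2 n$. For every nonlinearity, polynomial estimators of polylogarithmic degree need, up to logarithmic factors,
$$(1+\sigma^2)\big(n\sqrt r\,\min(r,\sqrt n)^{k-2}+r^k\big)$$
entries. This holds if their degree in each single entry is bounded, or if $\sigma$ exceeds a suitable power of $\log n$. We then construct a nonlinearity with a scalar latent variable for which a polynomial-time algorithm attains this number, again up to logarithms. For matrices at constant noise the threshold is $n\sqrt r+r^2$, between the parameter count $n+r^2$ and the linear cost $nr$. The construction relies on a bias of vanishing norm. Without it, the matrix threshold rises to $n\min(r,\sqrt n)+r^2$.

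## 1 Introduction

The rank of a data matrix can greatly exceed its intrinsic dimension. If every row and column is determined by a few latent coordinates through a nonlinear map, an $n\times n$ matrix of rank $r$ may have only about $n+r^2$ degrees of freedom, instead of $nr$. This suggests that nonlinear factorizations can complete it from far fewer entries than linear ones. Such a count says nothing about whether the factorization can be found. This paper studies that question for all normalized nonlinearities at once.

**Notation** We write $[n]=\{1,\dots,n\}$ and $N=n^k$. The order $k\ge2$ is fixed, and implicit constants may depend on it. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^q}$ is the norm of a random variable. The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. $\mathrm{He}_t$ is the monic Hermite polynomial for $\mathcal N(0,1)$. A map from latent variables to factor rows is called a *decoder*.

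**Deep matrix and tensor factorization** Fan (2022) fits one neural decoder per mode. The complexity term in his Theorems 2 and 3 counts the core, the network weights and the latent coordinates. Ledent & Alves (2024) prove norm-based bounds for related deep models. These guarantees are statistical and do not bound the cost of training.

**Efficient completion** Spectral methods complete noisy incoherent rank-$r$ matrices from about $nr$ entries (Keshavan et al., 2010). Nearest-neighbor methods use latent structure once two rows typically share observed columns, which takes $n^{3/2}$ entries (Lee et al., 2016). The general tensor algorithms of Barak & Moitra (2016) and Montanari & Sun (2018) use at least $n^{k/2}$ entries. Yu & Xi (2022) go lower by averaging out modes when the factors have suitable nonzero means.

**Low-degree lower bounds** Schramm & Wein (2022) bound the accuracy of polynomial estimators by cumulants. Their method has been sharpened (Sohn & Wein, 2025; Fu & Sohn, 2026) and applied to graphons and biclustering (Luo & Gao, 2024). The closest work is that of Even et al. (2025), on fully observed biclustering with Gaussian block means. In our terms, their decoder outputs signed coordinate vectors, and their threshold in the square case is governed by $\min(r,\sqrt n)$. A change at $\sqrt n$ communities also occurs in block models (Chin et al., 2025; Carpentier et al., 2025). These results concern particular families of priors, so they leave open what a better nonlinearity could achieve. Failure of low-degree polynomials is standard evidence of hardness, but it does not prove hardness for all algorithms (Buhai et al., 2025).

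**Contributions of this paper** First, we prove a low-degree lower bound for every unit-norm decoder, valid even when the decoders and the Gaussian core are known. It is useful when the degree in each entry is bounded or the noise is large compared with the degree. Second, we construct a decoder for which a polynomial-time algorithm matches the bound up to logarithms, for every $k$. For matrices it improves on $nr$ by a factor $\sqrt r$, even for polynomially growing $r\ll\sqrt n$. Third, we prove a larger lower bound for sign-symmetric decoders and match it when $k=2$ or $r\ge\sqrt n$. The two extremal decoders differ by only $O(r^{-1/2})$.

## 2 How much can be gained from nonlinearity?

We use a normalized form of Assumptions 2 and 3 of Fan (2022), with independent sampling.

**Assumption 1.** *For $j\in[k]$ and $i\in[n]$, let $u^{(j)}_i=f_j(z^{(j)}_i)\in\mathbb R^{m_j}$, where $m_j\le n$. The latent variables are independent, and identically distributed within each mode. Each $f_j$ is measurable and takes values in the unit sphere. For $\omega\in[n]^k$, let*
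$$X_\omega=\big\langle\mathcal C,\ u^{(1)}_{\omega_1}\otimes\cdots\otimes u^{(k)}_{\omega_k}\big\rangle,\qquad Y_\omega=X_\omega+\sigma E_\omega ,$$
*where $\sigma>0$, and $\mathcal C$ and $E$ have independent $\mathcal N(0,1)$ entries. Each index belongs to the observed set $\Omega$ independently with probability $p\in(0,1/2]$. All these sources of randomness are independent.*

Let $M=pN$ be the expected number of observations. Define the *effective rank* $r$ and a truncation of it by
$$\Sigma_j=\mathbb E\,u^{(j)}_1u^{(j)\top}_1,\qquad r=1/\max_j\|\Sigma_j\|,\qquad \theta=\min(r,\sqrt n).$$
Since $\operatorname{tr}\Sigma_j=1$, we have $1\le r\le n$. If the $\Sigma_j$ have a common rank and flat nonzero spectra, then $r$ is that rank.

We measure the error on the missing entries:
$$R(\hat X)=\frac1N\sum_\omega\mathbb E\big[(\hat X_\omega-X_\omega)^2\mid\omega\notin\Omega\big].$$
The zero estimator has risk $1$.

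Without computational limits, parameter counting is enough. The following standard least-squares bound makes this precise.

**Proposition 1.** *Let $n\ge3$ and fix $X$ with entries in $[-\xi,\xi]$. Let $\mathcal S$ be a finite set of tensors with entries in $[-\xi,\xi]$, one of which is within Frobenius distance $\sigma$ of $X$. With probability at least $1-2/n$, the least-squares fit $\hat X\in\mathcal S$ to the observations satisfies*
$$\frac1N\|\hat X-X\|_F^2\le\frac{(8\sigma^2+4\xi^2)\log(n^2|\mathcal S|)}{M}.$$

By Lemma 4 of Fan (2022), $\log|\mathcal S|$ can be taken to be the number of parameters times a logarithm. For bounded latent dimensions and depths, and widths $O(r)$, that number is $O(n+r^k)$.

We compare this benchmark with the following class.

**Definition 1.** *Let $1\le T\le D$ be integers. In a $(D,T)$-estimator, each $\hat X_\omega$ is a polynomial in the observed values. Every monomial contains at most $D$ distinct entries, each to a power at most $T$. The coefficients may depend arbitrarily on $\Omega$ and on the decoders.*

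Taking $T=D$ includes all polynomials of degree at most $D$.

## 3 Lower bounds for multi-mode nonlinear factorization

Define
$$\eta=\frac{(4D)^5}{\sigma^2},\qquad\Lambda=(2D)^{k+6}\max(\eta,\eta^T).\tag{1}$$
Call the decoders *sign-symmetric* if $u^{(j)}_1$ and $-u^{(j)}_1$ have the same law for every $j$. A normalized $\tanh$ network without biases has this property when its latent input is symmetric.

**Theorem 1.** *Under Assumption 1, let*

*(a) $\rho=\sqrt r\,\theta^{k-2}$, or*

*(b) $\rho=\theta^{k-1}$ if the decoders are sign-symmetric.*

*If $M\le n\rho/(2\Lambda)$, then every $(D,T)$-estimator has $R(\hat X)\ge1-6/\rho$. This remains true if its coefficients may also depend on the core $\mathcal C$.*

The latent dimension does not appear in the theorem. The obstruction is present even if the only unknowns are $kn$ scalars.

**Remark 1.** The normalization prevents the variance of a slice from revealing its latent variable. For $T=1$ it can be dropped. The proof then needs only $\|u^{(j)}_i\|\le1$ and $r\le n$, and gives $R(\hat X)\ge\mathbb EX_\omega^2-6/\rho$.

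An unknown core has a further cost, which applies to all estimators.

**Theorem 2.** *Under Assumption 1, suppose $r\le n/\log n$. Every estimator based on $\Omega$ and $\mathcal P_\Omega(Y)$ satisfies*
$$R(\hat X)\ge1-\frac{2\cdot3^kM}{(1+\sigma^2)r^k}.$$

The two theorems lead to the thresholds
$$M_*=(1+\sigma^2)\big(n\sqrt r\,\theta^{k-2}+r^k\big),\qquad M_{\rm sym}=(1+\sigma^2)\big(n\theta^{k-1}+r^k\big).\tag{2}$$

**Corollary 1.** *Fix $A\ge1$ and let $n\to\infty$ under Assumption 1, with $r\to\infty$, $r\le n/\log n$, $\sigma\ge1/A$ and $D\le\log^An$. Suppose that $T\le A$ or $\sigma^2\ge(4D)^5$. There is $C=C(k,A)$ such that, if $M\le M_*/\log^Cn$, every $(D,T)$-estimator that is not given the core has risk at least $1-o(1)$. For sign-symmetric decoders, $M_*$ can be replaced by $M_{\rm sym}$.*

Indeed, either condition gives $\Lambda\le(\log n)^{O(1)}/(1+\sigma^2)$. Apply Theorem 1 if the first summand in (2) is the larger one, and Theorem 2 otherwise.

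## 4 Decoders that attain the bounds

Let $e_1,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+1}$. Let the latent variable be uniform on the *labels* $\{\pm1,\dots,\pm m\}$. Define
$$f_{\rm sym}(z)=\operatorname{sign}(z)\,\frac{e_{|z|}+e_{|z|+1}}{\sqrt2},\qquad f_{\rm bias}(z)=\frac{f_{\rm sym}(z)+m^{-1/2}e_1}{\|f_{\rm sym}(z)+m^{-1/2}e_1\|}.\tag{3}$$
By linear interpolation, each map is computed by a ReLU network with a scalar input, $O(m)$ hidden units and an affine output. The two maps differ by at most $2m^{-1/2}$.

For $m\ge64$, both have $m/8\le r\le m+1$. To see the lower bound, take a unit vector $x$. Then $\mathbb E\langle f_{\rm sym},x\rangle^2\le2/m$, and so $\mathbb E\langle f_{\rm bias},x\rangle^2\le(8/7)^2\cdot6/m\le8/m$.

**Theorem 3.** *Under Assumption 1, let $n\to\infty$ with $\log^2n\le m\le n/\log^2n$. In each of the following cases, a polynomial-time algorithm that is not given the core achieves $R(\hat X)=o(1)$.*

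*(a) All modes use $f_{\rm bias}$, and $M\ge M_*\log^5n$.*

*(b) All modes use $f_{\rm sym}$, either $k=2$ or $r\ge\sqrt n$, and $M\ge M_{\rm sym}\log^5n$.*

The mechanism in (a) is easiest to see for matrices. The bias makes the average of all rows point toward the rows with label $1$. That average is small, but it pools $n$ rows, and about $\sqrt m$ observations per row suffice to recognize the label. The $n/(2m)$ or so rows just found are pooled in turn, and they identify label $2$. Continuing along the curve labels every row.

Growing a solution from a small seed is the idea behind spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012; Barbier et al., 2016). There the seed and the chain are designed into the measurements. Here the sampling is uniform, and both are supplied by the latent geometry.

## 5 Comparison of the thresholds

For the decoders (3), Proposition 1 applies with high probability with $\xi=O(\sqrt{\log n})$. Enumerating labels and discretized block values gives $\log|\mathcal S|=O((n+r^k)\log n)$. Table 1 compares the resulting sample sizes.

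**Table 1.** Numbers of entries for $k=2$ and constant $\sigma$, omitting logarithms. The two middle columns are attained in polynomial time and are necessary for the estimators of Corollary 1.

| Rank | Exhaustive search | $f_{\rm bias}$ | $f_{\rm sym}$ | Truncated SVD |
|---|---|---|---|---|
| $r$ | $n+r^2$ | $n\sqrt r+r^2$ | $n\min(r,\sqrt n)+r^2$ | $nr$ |
| $n^{1/2}$ | $n$ | $n^{5/4}$ | $n^{3/2}$ | $n^{3/2}$ |
| $n^{2/3}$ | $n^{4/3}$ | $n^{4/3}$ | $n^{3/2}$ | $n^{5/3}$ |
| $n^{3/4}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{7/4}$ |

For general $k$, let $r=n^a$ with $0<a<1$. If $a<k/(2k-1)$, the estimators of Corollary 1 need polynomially more than $n+r^k$ entries, whatever the unit-norm decoder. If $a\ge k/(2k-1)$, the algorithm for $f_{\rm bias}$ attains that count up to logarithms.

## 6 Conclusion

For matrices, parameter counting replaces the cost $r$ per row by the latent dimension. Under Assumption 1, the estimators of Corollary 1 cannot reduce this cost below $\sqrt r$, and one decoder reaches $\sqrt r$ in polynomial time, up to logarithms and the cost of the core.

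Three limits should be kept in mind. Theorem 1 concerns polynomial estimators, not all efficient algorithms. At constant noise, it is sharp up to logarithms only for bounded $T$. Finally, the matching algorithms run in polynomial time, but we do not claim that they are themselves low-degree polynomials.

## A Algorithm details and computational complexity

We describe how to label the first mode. Choose $\ell\in\{1,k-1\}$ and put $h=k-1-\ell$. Write an index as $(i,b,c)\in[n]\times[n]^\ell\times[n]^h$, and average out the last $h$ modes:
$$A_{ib}=\frac{m^{h/2}}{pn^h}\sum_{c:\,(i,b,c)\in\Omega}Y_{ibc}.$$
For $w\in\mathbb R^n$ and $i,t\in[n]$, define
$$B_t(i,w)=n^{1-\ell}\sum_{b:\,b_1=t}A_{ib}\sum_{i'\ne i}w_{i'}A_{i'b}.$$
Split the values of $t$ into $\lceil40\log n\rceil$ nearly equal groups. Let $\operatorname{score}(i,w)$ be the median of the group averages of $B_t(i,w)$.

**Algorithm 1** (for $f_{\rm bias}$). Take $\ell=1$ if $m\le\sqrt n$, and $\ell=k-1$ otherwise.

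1. Set $w=(\sqrt m/n)(1,\dots,1)$.
2. For $a=1,\dots,m$: give each unlabeled index $i$ the label $a$ if $\operatorname{score}(i,w)>1/4$, and the label $-a$ if $\operatorname{score}(i,w)<-1/4$. Then let $w$ be the uniform probability vector on the indices labeled $a$.
3. Repeat steps 1 and 2 for the other modes.
4. The labels divide $[n]^k$ into $(2m)^k$ blocks. On each block $Q$, output $(p|Q|)^{-1}\sum_{\omega\in Q\cap\Omega}Y_\omega$.

If a class is empty, an index stays unlabeled, or the output has Frobenius norm above $2\sqrt N$, return zero instead. The algorithm uses $O(mN\log n)$ arithmetic operations.

## B Proof of theorems

We use three standard facts. For the first two, see Janson (1997, Chapters 3 and 5).

- **Hypercontractivity.** A polynomial $P$ of degree at most $t$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{t/2}\|P\|_{L^2}$ for $q\ge2$.
- **Diagram formula.** Let $G_i$ be jointly Gaussian and standard. Attach $t_i$ legs to $G_i$. Then $\mathbb E\prod_i\mathrm{He}_{t_i}(G_i)$ is a sum over the perfect matchings of the legs that never join two legs of the same $i$. Each matching contributes the product of the matched covariances. If all $t_i=1$, the variances may be arbitrary.
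- **Cumulants.** The joint cumulant of a finite family $(\Phi_i)$ is $\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}\Phi_i$, where $\pi$ ranges over set partitions. Conversely, $\mathbb E\prod_i\Phi_i$ is the sum over $\pi$ of the products of the cumulants of its blocks. A cumulant vanishes if the family splits into two independent nonempty parts.

The lemmas below are proved in Appendix C.

### B.1 Proof for Proposition 1

For $X'\in\mathcal S$, let $\Delta=X'-X$. Its excess loss is $\mathcal L=\sum_{\omega\in\Omega}(\Delta_\omega^2-2\sigma\Delta_\omega E_\omega)$. Using $1-e^{-x}\ge x/(1+x)$ and $|\Delta_\omega|\le2\xi$,
$$\mathbb Ee^{-\mathcal L/(4\sigma^2)}=\prod_\omega\big(1-p+pe^{-\Delta_\omega^2/(8\sigma^2)}\big)\le\exp\Big(-\frac{p\|\Delta\|_F^2}{8\sigma^2+4\xi^2}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-1/n$ every $X'$ violating the claimed bound has $\mathcal L>4\sigma^2\log n$. With probability at least $1-1/n$, the member closest to $X$ has $\mathcal L\le\sigma^2+2\sigma^2\sqrt{2\log n}\le4\sigma^2\log n$. ∎

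### B.2 Proof for Theorem 1

We follow the cumulant strategy of Schramm & Wein (2022), in the dual form of Sohn & Wein (2025). We condition on the core and treat each Hermite polynomial of an entry as one variable. This removes the pairings of an entry with itself.

Define monic polynomials $P_t$ of degree $t$ by
$$\sum_{t\ge0}P_t(y)\zeta^t/t!=e^{\zeta y-(1+\sigma^2)\zeta^2/2}.$$

**Lemma 1.** *Let $X,E$ be independent standard Gaussians and $Y=X+\sigma E$. Then $\mathbb E[P_t(Y)\mid X]=\mathrm{He}_t(X)$. For $1\le t\le T$, there is a polynomial $\Psi_t=\Psi_t(X,E)$ with*
$$\mathbb E[\Psi_tP_{t'}(Y)\mid X]=\mathbf 1\{t=t'\}\quad(0\le t'\le T),\qquad\|\Psi_t\|_{L^{4D}}\le\sum_{q=t}^T(6D^{3/2}/\sigma)^q.$$

Regard $G\subseteq[n]^k$ as a hypergraph in which $\omega$ is the edge $\{(1,\omega_1),\dots,(k,\omega_k)\}$. Its vertices are those covered by its edges. The next lemma contains the main estimate.

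**Lemma 2.** *Let $G$ be connected, with $g$ edges and $v$ vertices, and put $\beta=(k-1)g+1-v$. Let $t_\omega\ge1$, $\omega\in G$, be integers with sum $t$. For every partition $\pi$ of the edges, and $\rho$ as in Theorem 1,*
$$\mathbb E\Big(\prod_{B\in\pi}\mathbb E\Big[\prod_{\omega\in B}\mathrm{He}_{t_\omega}(X_\omega)\,\Big|\,\mathcal C\Big]\Big)^2\le(2t-1)!!\;n^\beta\rho^{-g}.$$

Fix $\omega_0$, condition throughout on $\omega_0\notin\Omega$, and put $x=X_{\omega_0}$.

**A random variable with the same correlations as $x$.** Let $\alpha$ range over exponent vectors on $[n]^k\setminus\{\omega_0\}$ with at most $D$ nonzero coordinates, each at most $T$. Write $|\alpha|$ for the sum of the coordinates. Define the following products over $\operatorname{supp}\alpha$:
$$P_\alpha=\prod P_{\alpha_\omega}(Y_\omega),\qquad\Psi_\alpha=\prod\Psi_{\alpha_\omega}(X_\omega,E_\omega),\qquad\Phi_\alpha=\prod\mathrm{He}_{\alpha_\omega}(X_\omega).$$
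Let $\kappa_\alpha$ be the joint cumulant, given $\mathcal C$, of $x$ and the variables $\mathrm{He}_{\alpha_\omega}(X_\omega)$, $\omega\in\operatorname{supp}\alpha$. Set
$$W=\sum_{\alpha:\ \operatorname{supp}\alpha\subseteq\Omega}\kappa_\alpha\Psi_\alpha .$$
By Lemma 1, integrating out the noise in $\Psi_{\alpha'}P_\alpha$ gives $\Phi_{\alpha-\alpha'}$ if $\alpha'$ is the restriction of $\alpha$ to a subset of its support, and zero otherwise. Hence, for $\operatorname{supp}\alpha\subseteq\Omega$,
$$\mathbb E[WP_\alpha\mid\mathcal C,\Omega]=\sum_{S\subseteq\operatorname{supp}\alpha}\kappa_{\alpha|_S}\,\mathbb E[\Phi_{\alpha-\alpha|_S}\mid\mathcal C]=\mathbb E[x\Phi_\alpha\mid\mathcal C]=\mathbb E[xP_\alpha\mid\mathcal C].$$
The middle equality is the moment–cumulant formula, grouped by the block containing $x$.

Given $\mathcal C$ and $\Omega$, the estimate $\hat x=\hat X_{\omega_0}$ is a linear combination of these $P_\alpha$. Conditionally, therefore,
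$$\mathbb E(\hat x-x)^2=\mathbb E(\hat x-W)^2+\mathbb Ex^2-\mathbb EW^2 .$$
Averaging gives
$$\mathbb E(\hat x-x)^2\ge1-\mathbb EW^2.\tag{4}$$

**The size of $W$.** Let $W_S=\sum_{\operatorname{supp}\alpha=S}\kappa_\alpha\Psi_\alpha$. These variables are orthogonal, because $\mathbb E[\Psi_t\mid X]=0$. Thus
$$\mathbb EW^2=\sum_{|S|\le D}p^{|S|}\,\mathbb EW_S^2 .$$
If $G=S\cup\{\omega_0\}$ is disconnected, its components are independent given $\mathcal C$, so $W_S=0$.

Suppose $G$ is connected with $v$ vertices, and let $s=|S|$. Put
$$\Delta_S=n^{(k-1)s-(v-k)}\rho^{-s-1}.$$
The absolute coefficients in the cumulant formula sum to the number of ordered partitions of $G$ whose first block contains $\omega_0$. This is at most $(s+1)^s\le(2D)^s$. Since $|\alpha|\le D^2$, we also have $(2|\alpha|+1)!!\le(3D^2)^{|\alpha|}$. The cumulant $\kappa_\alpha$ has degree at most $|\alpha|+1$ in $\mathcal C$. Lemma 2 and hypercontractivity now give
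$$\|\kappa_\alpha\|_{L^4}\le\sqrt{3\Delta_S}\,(2D)^s(3D)^{|\alpha|}.$$
By the triangle inequality, Hölder's inequality and Lemma 1,
$$\|W_S\|_{L^2}\le\sqrt{3\Delta_S}\,\Big(2D\sum_{t=1}^T\sum_{q=t}^T(3D)^t(6D^{3/2}/\sigma)^q\Big)^s.$$
Each of the at most $D^2$ summands is at most $\eta^{q/2}$. Hence
$$\mathbb EW_S^2\le3\Delta_S\big(4D^6\max(\eta,\eta^T)\big)^s.$$

To sum over $S$, order its edges and record, in each mode, which of the $s+1$ indices coincide. There are at most $(s+1)^{ks}\le(2D)^{ks}$ such patterns. Each has at most $n^{v-k}$ realizations. Since $pn^{k-1}=M/n$,
$$\mathbb EW^2\le\frac3\rho\sum_{s=0}^D\Big(\frac{\Lambda M}{n\rho}\Big)^s\le\frac6\rho .$$
Together with (4), this proves the theorem.

When $T=1$, we can take $\Psi_1=E/\sigma$, and all $t_\omega$ equal $1$. No step then needs unit variances, apart from $\mathbb Ex^2=1$ in (4). This proves Remark 1. ∎

### B.3 Proof for Theorem 2

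Reveal all latent variables to the estimator. Let $\phi_\omega=\bigotimes_ju^{(j)}_{\omega_j}$, and let $F$ have rows $\phi_\omega^\top$, $\omega\in\Omega$. The posterior variance of $X_\omega$ is $1-\phi_\omega^\top\Pi\phi_\omega$, where
$$\Pi=F^\top(FF^\top+\sigma^2I)^{-1}F.$$
The eigenvalues of $FF^\top$ have mean $1$. By concavity of $\lambda/(\lambda+\sigma^2)$, we get $\operatorname{tr}\Pi\le|\Omega|/(1+\sigma^2)$.

With $\hat\Sigma_j=n^{-1}\sum_iu^{(j)}_iu^{(j)\top}_i$, it follows that
$$\frac1N\sum_\omega\phi_\omega^\top\Pi\phi_\omega=\operatorname{tr}\Big(\Pi\bigotimes_j\hat\Sigma_j\Big)\le\frac{|\Omega|}{1+\sigma^2}\prod_j\|\hat\Sigma_j\|.$$
A sum $Z$ of independent positive semidefinite $d\times d$ matrices of norm at most $1$ satisfies $\mathbb E\|Z\|\le(e-1)\|\mathbb EZ\|+\log d$ (Tropp, 2015, Theorem 5.1.1). Hence $\mathbb E\|\hat\Sigma_j\|\le3/r$. Take expectations using independence, and divide by $1-p\ge1/2$. ∎

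### B.4 Proof for Theorem 3

Let $\bar u^{(j)}$ be the average factor row in mode $j$. Call a mode *regular* if every label occurs between $n/(4m)$ and $n/m$ times. For $f_{\rm bias}$, require also that $\|\sqrt m\,\bar u^{(j)}-e_1\|\le\log^{-1/2}n$.

All modes are regular with probability $1-o(1)$. The counts follow from Chernoff's bound. For the average, note that $f_{\rm bias}(a)+f_{\rm bias}(-a)$ equals $2e_1/\sqrt{m+1}$ for $a\ge2$, and has norm at most $4m^{-1/2}$ for $a=1$. So $\sqrt m\,\bar u^{(j)}$ has mean $e_1+O(1/m)$ and total variance at most $m/n\le\log^{-2}n$. Chebyshev's inequality applies.

Write $u_i=u_i^{(1)}$ and $x_{i,w}=\sum_{i'\ne i}w_{i'}u_{i'}$.

**Lemma 3.** *Fix regular labels in every mode except the second. For $f_{\rm sym}$, take $\ell=k-1$. Fix at most $n^2$ pairs $(i,w)$ with $\|x_{i,w}\|\le2$ and $\|w\|^2\le\nu$, where $1/n\le\nu\le1$. There is a constant $C_k$ such that, if*
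$$M\ge C_k(1+\sigma^2)\,m^hn^{1+\ell/2}\sqrt\nu\,\log^4n,\tag{5}$$
*then with probability $1-o(1)$ we have $\operatorname{score}(i,w)=\langle u_i,x_{i,w}\rangle+o(1)$, uniformly over these pairs.*

**Part (a).** Apply the lemma with $\nu=4m/n$ to two kinds of pairs.

- For the initial vector $w$ and any $i$, we have $x_{i,w}=e_1+o(1)$. The score is $\pm1/\sqrt2+o(1)$ for labels $\pm1$, and $o(1)$ for all others.
- For the uniform vector on the true class $a>0$ and any $i$ outside it, we have $x_{i,w}=f_{\rm bias}(a)$. The score is $\pm1/2+o(1)$ for labels $\pm(a+1)$, and $o(1)$ for labels of larger absolute value.

The quantity $m^hn^{1+\ell/2}\sqrt\nu$ equals $2nm^{k-3/2}$ when $\ell=1$, and $2n^{k/2}\sqrt m$ when $\ell=k-1$. With the algorithm's choice of $\ell$, it is $O(n\sqrt r\,\theta^{k-2})$. So (5) holds for large $n$.

On the event of the lemma, induction on $a$ shows that the algorithm finds each class exactly. In particular, it only uses the pairs listed above, so reusing the data causes no difficulty. A union bound covers all $k$ modes.

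On a true block $Q$, the estimate in step 4 has mean squared error at most $(1+\sigma^2)/(p|Q|)$. The estimator using the true blocks therefore has
$$\mathbb E\,N^{-1}\|\hat X-X\|_F^2\le(1+\sigma^2)(2m)^k/M=o(1).$$
Thus the algorithm's normalized error, before the final norm test, tends to zero in probability.

Given the labels, $N^{-1}\|X\|_F^2$ has mean $1$ and variance at most $2\|\hat\Sigma_1\|$. This variance is always at most $2$, and is $O(1/m)$ for regular labels. So the norm test is passed with probability $1-o(1)$, and it keeps the normalized squared error bounded in $L^2$. Convergence in mean follows. Since $p\le1/2$, we obtain $R(\hat X)=o(1)$.

**Part (b).** Suppose first that $r\ge\sqrt n$. Use Lemma 3 with $\ell=k-1$, $\nu=1$, and $w$ the indicator of a single index $i'\ne i$. Condition (5) holds because $n\theta^{k-1}=n^{(k+1)/2}$. The inner product $\langle u_i,u_{i'}\rangle$ is $1$ for equal labels and at most $1/2$ otherwise. Thresholding the scores at $3/4$ recovers the classes, and we finish as in (a).

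Now let $k=2$ and $r<\sqrt n$. Let $\hat X$ be a best rank-$m$ approximation of $Z=p^{-1}\mathcal P_\Omega(Y)$. Since $\operatorname{rank}X\le m$,
$$\|\hat X-X\|_F^2\le8m\|Z-X\|^2.$$
With probability $1-o(1)$, we have $\|Y-X\|\le3\sigma\sqrt n$ and $L:=\max_\omega|Y_\omega|=O(\sqrt{(1+\sigma^2)\log n})$. Given $Y$, the entries of $Z-Y$ are independent and centered, are bounded by $L/p$, and have variance at most $L^2/p$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives, with probability $1-o(1)$,
$$\|Z-Y\|=O\big(L\sqrt{n\log n/p}+L\log n/p\big).$$
Since $np\ge\log n$, the normalized squared error is $O((1+\sigma^2)nm\log^2n/M)=o(1)$. The norm test again gives convergence in mean. ∎

## C Proof for lemmas

### C.1 Proof for Lemma 1

Gaussian integration gives, for $q\ge0$,
$$\mathbb E\big[\mathrm{He}_q(E)\,e^{\zeta Y-(1+\sigma^2)\zeta^2/2}\mid X\big]=(\sigma\zeta)^qe^{\zeta X-\zeta^2/2}.\tag{6}$$
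The case $q=0$ is the first claim. Expand $e^{-\zeta X+\zeta^2/2}=\sum_l\chi_l(X)\zeta^l$, and set
$$\Psi_t=\frac1{t!}\sum_{q=t}^T\chi_{q-t}(X)\,\sigma^{-q}\,\mathrm{He}_q(E).$$
If $\mathrm{He}_q(E)$ is replaced by $\Psi_t$ in (6), the right side becomes $\zeta^t/t!+O(\zeta^{T+1})$. Comparing coefficients proves the duality relation.

For an independent standard Gaussian $Z$, we have $\chi_l(X)=\mathbb E[(Z-X)^l\mid X]/l!$. Therefore
$$\|\chi_l(X)\|_{L^{4D}}\le(8Dl)^{l/2}/l!\le(8D)^{l/2}.$$
Hypercontractivity gives $\|\mathrm{He}_q(E)\|_{L^{4D}}\le(4D)^{q/2}\sqrt{q!}\le(2D)^q$ for $q\le D$. The norm bound follows from independence and the triangle inequality. ∎

### C.2 Proof for Lemma 2

We need a bound on products of inner products. Its second part adapts the operator method of Mingo & Speicher (2012).

**Lemma 4.** *Let $H$ be a finite multigraph, with loops allowed. Attach independent random vectors $u_x$ to its vertices, with $\|u_x\|\le1$ and $\mathbb Eu_xu_x^\top\preceq I/r$. Let $\tau(H)=\mathbb E\prod_{xy\in E(H)}\langle u_x,u_y\rangle$.*

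*(a) If $a$ vertices meet a non-loop edge, then $|\tau(H)|\le r^{-a/2}$.*

*(b) If each $u_x$ is sign-symmetric and $H$ has $c$ components, then $|\tau(H)|\le r^{-(|V(H)|-c)}$.*

*Proof.* Let $u$ be one of the vectors, and let $A$ be a tensor of order $d\ge1$ with first unfolding $A_{(1)}$. Then
$$\mathbb E\langle A,u^{\otimes d}\rangle^2\le\mathbb E\|A_{(1)}^\top u\|^2\le\|A\|_F^2/r.$$
By Cauchy–Schwarz, for every function $|\varphi|\le1$ and all $d,d'\ge1$,
$$\big\|\mathbb E\,\varphi(u)u^{\otimes d}\big\|_F\le r^{-1/2},\qquad\big\|\mathbb E\,\varphi(u)u^{\otimes d}(u^{\otimes d'})^\top\big\|\le r^{-1}.\tag{7}$$
Absorb the loops at each vertex into a weight $\varphi_x(u_x)$ bounded by $1$, and delete them.

(a) The number $\tau(H)$ is the contraction along $H$ of the tensors $\mathbb E\,\varphi_x(u_x)u_x^{\otimes\deg x}$. Merge these tensors one at a time, contracting all shared edges at each step. Each merger is a matrix product, and the Frobenius norm is submultiplicative. Now apply the first bound in (7).

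(b) If some degree is odd, then $\tau(H)=0$. Otherwise $H$ has no bridge. Each block of its block decomposition that has an edge is then either 2-connected or a bundle of at least two parallel edges.

Consider a leaf block with $q+1$ vertices. Let $x_0$ be its cut vertex, or any vertex if it has none. Let $x_q$ be a neighbor of $x_0$ in the block. By the $st$-numbering theorem (Lempel et al., 1967), the vertices can be ordered $x_0,\dots,x_q$ so that each intermediate vertex has an earlier and a later neighbor. This is trivial if $q=1$.

Orient all edges forward, except for one edge directed from $x_q$ to $x_0$. Every $x_i$ with $i\ge1$ now has incoming and outgoing edges. Integrating out its vector gives an operator from the incoming tensor factors to the outgoing ones. By (7), this operator has norm at most $1/r$.

For fixed $u_{x_0}$, evaluate the block as follows. Start from a tensor power of $u_{x_0}$, apply these $q$ operators in order, each tensored with an identity, and pair the result with $u_{x_0}$. The value is at most $r^{-q}$ in absolute value. Extract the factor $r^{-q}$, absorb the rest into $\varphi_{x_0}$, and delete $x_1,\dots,x_q$. Repeating this leaves one vertex per component. ∎

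We now prove Lemma 2.

**Reduction to a graph.** Take two copies of the partition $\pi$. Give every block of each copy its own vertices, with fresh independent latent variables, and keep the same core. This produces a hypergraph $G^*$ with $2g$ edges and $v^*\ge2v$ vertices. The quantity to be bounded equals
$$\mathbb E\prod_{\omega\in G^*}\mathrm{He}_{t_\omega}(X_\omega).$$

Given the latent variables, these entries are standard Gaussians. The covariance of two entries is the product, over the modes, of the inner products of their factor rows. The diagram formula gives at most $(2t-1)!!$ terms, each of the form $\tau(H)$. Here $H$ has vertex set $V(G^*)$, and each matched pair of legs adds one edge to $H$ in each mode. It suffices to prove
$$|\tau(H)|\le n^\beta\rho^{-g}.\tag{8}$$

Link two edges of $G^*$ if they carry matched legs, and call the resulting connected classes *families*. Every edge has a leg, and no edge is matched with itself. So each family has at least two edges, and there are at most $g$ families.

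We will use the fact that a connected hypergraph with $v$ vertices satisfies $v-1\le\sum_{\text{edges }\epsilon}(|\epsilon|-1)$.

**Case (a).** Choose two edges from each family $F$, and let $j_F\le k-1$ be the number of vertices they share. Put $J=\sum_F\max(j_F-1,0)$. We claim that
$$J\le(k-2)g\qquad\text{and}\qquad J\le2\beta.\tag{9}$$
The first inequality is immediate. For the second, a chosen pair with $j_F\ge1$ lies in a single block of one copy of $\pi$. Within that copy, such pairs are disjoint pairs of edges of $G$. Replace each pair by its union, which has $2k-j_F$ vertices. The resulting hypergraph is connected, so
$$v-1\le(k-1)g-\sum(j_F-1),$$
where the sum is over these pairs. Each copy therefore contributes at most $\beta$ to $J$, which proves (9).

Suppose a vertex meets only loops of $H$. Any edge matched with an edge containing this vertex must also contain it. The vertex thus belongs to all edges of some family. Hence there are at most $\sum_Fj_F\le g+J$ such vertices. Lemma 4(a) gives
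$$|\tau(H)|\le r^{-v+(g+J)/2}\le r^{-(k-3/2)g}\;r^{\beta-J/2}\;r^J.$$
By (9), $r\le n$, and $r/\theta=\max(1,r/\sqrt n)$,
$$r^{\beta-J/2}r^J\le n^\beta(r/\sqrt n)^J\le n^\beta(r/\theta)^{(k-2)g}.$$
This proves (8) with $\rho=\sqrt r\,\theta^{k-2}$.

**Case (b).** Let $G^*$ have $\gamma$ components, and let $H$ have $c$ components. In each block of $\pi$, choose a spanning forest of the graph that joins vertices sharing an edge. Together these forests connect the vertices of $G$, so $v^*-\gamma\ge2(v-1)$.

Now identify the vertices within each component of $H$. All edges of a family become equal. Thus $G^*$ becomes a hypergraph with $c$ vertices, at most $g$ distinct edges and at most $\gamma$ components. It follows that $c\le(k-1)g+\gamma$, and hence
$$v^*-c\ge2(v-1)-(k-1)g=(k-1)g-2\beta .$$
Since $1\le\theta\le r$, $\theta^2\le n$ and $\beta\ge0$, Lemma 4(b) gives
$$|\tau(H)|\le\theta^{-(v^*-c)}\le\theta^{2\beta-(k-1)g}\le n^\beta\theta^{-(k-1)g}.$$
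This is (8) with $\rho=\theta^{k-1}$. ∎

### C.3 Proof for Lemma 3

Let $K$ be the first unfolding of the core. Given the core and all labels, the $A_{ib}$ are independent with means $u_i^\top Ky_b$, where
$$y_b=\bigotimes_{j=2}^{\ell+1}u^{(j)}_{b_{j-1}}\ \otimes\bigotimes_{j=\ell+2}^{k}\sqrt m\,\bar u^{(j)}.$$
By regularity, $\|y_b\|=1+o(1)$. Whatever the second-mode labels are, $y_b$ lies in a fixed set of at most $(2m)^\ell$ vectors.

A Gaussian union bound gives the following with probability $1-o(1)$ over the core. All possible entries of $X$, and all possible values of $u_i^\top Ky_b$ and $x_{i,w}^\top Ky_b$, are at most $\xi=O(\sqrt{\log n})$ in absolute value. On this event, the conditional variance of $A_{ib}$ is at most
$$V=\frac{m^h(\xi^2+\sigma^2)}{pn^h}=\frac{m^hn^{\ell+1}(\xi^2+\sigma^2)}{M}.$$
For large $C_k$, condition (5) gives $V^2\nu\le n^\ell/\log^6n$. Since $\nu\ge1/n$ and $\ell\ge1$, it also gives $V\le n^\ell/\log^3n$.

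Now fix the core and leave the second-mode labels random. The variables $B_1(i,w),\dots,B_n(i,w)$ are then independent and identically distributed.

**Mean.** Their mean is $u_i^\top K\Gamma K^\top x_{i,w}$, where
$$\Gamma=\Sigma_2\otimes\bigotimes_{j=3}^{\ell+1}\hat\Sigma_j\ \otimes\bigotimes_{j=\ell+2}^km\,\bar u^{(j)}\bar u^{(j)\top}.$$
This matrix does not depend on the core. Its eigenvalues $\lambda_q$ sum to $1+o(1)$ and are all $O(1/m)$. For fixed $x$, the variable $x^\top K\Gamma K^\top x$ has the law of $\|x\|^2\sum_q\lambda_qZ_q^2$, with independent standard Gaussians $Z_q$. By Bernstein's inequality, it is within $O(\|x\|^2\sqrt{\log n/m})$ of its mean with probability at least $1-n^{-5}$. By polarization and a union bound, with probability $1-o(1)$ over the core, all the means equal $\langle u_i,x_{i,w}\rangle+o(1)$.

**Variance.** Given also the second-mode label of $t$, the mean of $B_t$ is at most $\xi^2$ in absolute value. Moreover, $B_t$ is an average of $n^{\ell-1}$ independent products. The two factors of each product are independent, have means at most $\xi$ in absolute value, and have variances at most $V$ and $V\nu$. Therefore
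$$\frac1n\operatorname{Var}B_t\le\frac{\xi^4}n+\frac{V^2\nu+2V\xi^2}{n^\ell}=O(\log^{-2}n).$$
Each group average thus has variance $O(1/\log n)$. By Chebyshev's inequality, it lies within $O(\log^{-1/2}n)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-40\log n/8}=n^{-5}$. A union bound over the pairs completes the proof. ∎
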